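\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\pf}{\smallskip\noindent{\bf Proof}: }
\newcommand{\epf}{\hspace*{\fill}$\bigtriangledown$\par\medskip}
\newcommand{\step}[1]{\smallskip\noindent{\em #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{{\mathcal O}}

\begin{document}
\title{Instability without throughput -- a CBF-controlled intersection of identical agents jams under arbitrarily light random traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Jankovic, Santillo, and Wang showed that two agents under the Centralized Control Barrier Function (CBF) policy almost always clear an intersection, because their gridlock is exponentially unstable. We show that this mechanism does not provide throughput. We keep their noise-free single-integrator model and put more agents in the two perpendicular corridors. All have the same desired speed $v_0$, and the barrier bandwidth is at least $4v_0/r$, where $r$ is the safe distance. Every gridlock remains exponentially unstable. Nevertheless, when the initial gaps are independent draws from continuous distributions, bounded and bounded away from $r$, both queues grow linearly with probability one, however light the traffic. Here one of the two distributions must have an interval in its support. With equal flows, only $\Oh(t/\ln t)$ agents cross by time $t$. With unequal flows, only finitely many agents of the lighter corridor ever cross. A team of $N$ agents per corridor needs time at least of order $N\ln N$. The cause is that long queues steer themselves toward the stable manifold of the next gridlock.
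\end{abstract}

\section{Introduction}
\noindent
A Control Barrier Function (CBF) turns a safety requirement into a linear constraint that a quadratic program (QP) can enforce online \cite{ames}. With one constraint for each pair of agents, this is a standard method of collision avoidance \cite{wang}. It does not ensure progress. The closed loop can have undesired equilibria, some asymptotically stable \cite{reis}, and in robot teams they appear as gridlocks \cite{grover}.

Jankovic, Santillo, and Wang \cite{jsw} proposed that the stability of these equilibria is what separates live policies from the others. They studied two agents at an intersection. Under the Centralized policy and the Predictor-Corrector for Collision Avoidance (PCCA) \cite{pcca}, the gridlocks are exponentially unstable. They concluded that only a set of measure zero is trapped and that nearby trajectories escape quickly. This property has since been used to justify merging vehicles without a prescribed passing order \cite{merge}. Other recent designs make deadlocks unstable by construction \cite{sinhmar} or remove them for any number of robots \cite{rostomyan}.

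Here we ask how far the conclusion of \cite{jsw} extends when the same intersection carries traffic. We take identical, noise-free agents with desired speed $v_0$ and safe distance $r$, and a barrier bandwidth $\lambda\ge 4v_0/r$. The qualitative conclusion extends to every finite team: all gridlocks are exponentially unstable, at a rate no smaller than for two agents, and almost every initial state clears. We prove that it cannot be strengthened to bounded delay, to linear clearing time, or to liveness of unending streams.

Suppose that the initial gaps are bounded and bounded away from $r$. We show that once the queues exceed a fixed threshold, both grow forever. Now let the gaps be independent, with one distribution per corridor and an interval in the support of at least one. Then the threshold is exceeded with probability one. Equal flows lead to zero long-run throughput, and unequal flows shut the lighter corridor out for good. This applies, for example, to gaps uniform on $[1000r,1001r]$, although that traffic could be served safely with no agent delayed by more than $\sqrt2\,r/v_0$.

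The mechanism has three parts. In the QP, a queue acts as a single agent whose weight is the queue length. The heavier queue wins, which drives the two weights together. Finally, each crossing lines up the next two contenders at almost equal distances, more accurately the longer the previous contest lasted. The contests therefore start ever closer to a stable manifold.

Several ideas come from elsewhere. That a continuous decision between two outcomes must sometimes take arbitrarily long is Lamport's Buridan principle \cite{lamport}, which we use to start the jam. Du et al.\ \cite{du} designed a chain of saddles that slows gradient descent; in our case the closed loop aligns the saddles itself. A service rate that falls with the backlog is the reason slotted ALOHA is unstable at every positive load \cite{aloha}, and it resembles the ``faster-is-slower'' effect in crowds \cite{helbing}. We know of no earlier result of this kind for CBF-based control.

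Section \ref{sec:review} recalls the two-agent problem. Section \ref{sec:model} solves the multi-agent QP and finds its equilibria. Section \ref{sec:queues} analyzes contests between long queues, and Section \ref{sec:main} contains the main theorems.\\

\noindent
{\bf Notation:} We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the parameters $\lambda,\eta,H$ of Assumption \ref{as}. A constant in $\Oh(\cdot)$ may also depend on the initial condition and its distribution.

\section{The two-agent intersection reviewed}\label{sec:review}
\noindent
In \cite[Section VI]{jsw}, two agents move along perpendicular corridors that cross at the origin. Their positions obey
\[ \dot x_i=v_i \]
and start negative. The velocity $v_i$ is the control and may have either sign. With desired velocities $v_{0i}$ and the barrier $h=x_1^2+x_2^2-r^2$, the Centralized policy minimizes $\sum_i(v_i-v_{0i})^2$ subject to $\dot h+\lambda h\ge0$. The closed loop has one equilibrium, with eigenvalues $-\lambda$ and $(v_{01}^2+v_{02}^2)^{1/2}/r$.

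Under PCCA, agent $i$ solves the same QP with an estimate $w_{ij}$ in place of each unknown $v_{0j}$. The estimate is driven by the difference between the observed and predicted velocities of agent $j$. If $w_{ij}=v_{0j}$ for all $i\ne j$, every agent computes the Centralized solution and the estimates stay constant. This holds for any number of agents. Hence the trajectories below are also PCCA trajectories with exactly initialized estimates.

\section{Multi-agent intersection model}\label{sec:model}
\noindent
We place $N$ agents in each of the corridors $A$ and $B$, all with desired speed $v_0$, and choose units so that $r=v_0=1$. Every barrier is the squared Euclidean distance minus one. Thus $h_{ij}=(x_i-x_j)^2-1$ within a corridor and $h_{ij}=x_i^2+x_j^2-1$ across corridors. A state is admissible if all $h_{ij}\ge0$.\\

\noindent
{\bf Centralized QP}: Choose the velocities that solve
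\begin{equation}\label{qp}
\min_v\sum_i(v_i-1)^2\quad\text{s.t.}\quad \dot h_{ij}+\lambda h_{ij}\ge0,\ \ i\ne j .
\end{equation}
The QP is feasible in the admissible set because $v=0$ is allowed.

\begin{assumption}\label{as}
We have $\lambda\ge4$. All agents start at negative positions. The initial gaps, including the distance from the first agent of each corridor to the origin, lie in $[1+\eta,1+H]$, where $0<\eta\le H<\infty$.
\end{assumption}

\subsection{Solution of the QP}
\noindent
An agent is {\em upstream} if $x_i<0$ and has {\em crossed} otherwise. The first upstream agent of a corridor is its {\em leader}. We denote the distances of the two leaders from the origin by $a$ and $b$, and put $h=a^2+b^2-1$. At most one agent has a position in $[0,1/\sqrt2)$. We call it the {\em exiting} agent and denote its position by $y$.

For two agents at distance $d\ge1$ in one corridor, the constraint says that the rear one may be faster by at most $\alpha(d)=\frac\lambda2(d-1/d)$. We call $d-1$ the {\em slack} of a gap $d$. Then
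\begin{equation}\label{alpha}
2(d-1)\le\alpha(d)\le\lambda(d-1).
\end{equation}
For an upstream agent $j$, let $q_j$ be the sum of $\alpha$ over the gaps between $j$ and its leader. For the exiting agent and those ahead of it in its corridor, let $q_j$ be the sum over the gaps between $j$ and the exiting agent. Define
\[ F_A(s)=\sum_j(s-q_j)_+,\qquad G(p)=\sum_j(p-q_j)_+ . \]
The first sum is over the upstream agents of $A$, and $F_B$ is defined likewise. The second is over the exiting agent and those ahead of it.

\begin{lemma}\label{lem:qp}
Let $\lambda\ge4$. On the admissible set, the solution of (\ref{qp}) is locally Lipschitz and has the following form, with $s_A,s_B,p\ge0$. Upstream agents of $A$ have $v_j=1-(s_A-q_j)_+$, and similarly for $B$. The exiting agent and those ahead of it have $v_j=1+(p-q_j)_+$. All others have $v_j=1$.

If the exiting agent is in $B$, then $s_A,s_B,p$ are determined by
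\begin{align}
as_A+bs_B&\ge a+b-\tfrac\lambda2h,\label{con1}\\
as_A+yp&\ge a-y-\tfrac\lambda2(a^2+y^2-1),\label{con2}
\end{align}
\begin{equation}\label{kkt}
\begin{gathered}
F_A(s_A)=a(\mu+\nu_A),\quad F_B(s_B)=b(\mu+\nu_B),\\
G(p)=y\nu_A .
\end{gathered}
\end{equation}
Here $\nu_B=0$, and the multipliers $\mu,\nu_A\ge0$ vanish unless (\ref{con1}) and (\ref{con2}), respectively, hold with equality. If the exiting agent is in $A$, the corridors exchange roles. A constraint that refers to a missing agent is dropped and its multiplier is zero.
\end{lemma}

\pf Retain only (\ref{con1}), (\ref{con2}), and the constraints on the gaps that enter the sums $q_j$. The coefficients on the left of (\ref{con1}) and (\ref{con2}) are nonnegative, so the optimum has $s_A,s_B,p\ge0$. Given these three numbers, the stated velocities are the feasible ones closest to 1. The derivatives of half the cost are $F_A$, $F_B$, and $G$, so (\ref{kkt}) are the optimality conditions.

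We check the omitted constraints. Upstream velocities are at most 1 and all others are at least 1. Hence every adjacent pair in a corridor satisfies its constraint. The other pairs in a corridor follow from $\alpha(d)+\alpha(d')\le\alpha(d+d')$.

A pair in different corridors at distance $d\ge\sqrt2$ has
\[ \dot h_{ij}\ge-2\sqrt2\,d\ge-4(d^2-1)\ge-\lambda h_{ij}. \]
This covers every such pair with an upstream agent that is not a leader, because replacing a leader by a follower adds at least 1 to $d^2$. If both agents have crossed, then $\dot h_{ij}\ge0$. There remains a leader at distance $a$ and an agent at a position $x\ge1/\sqrt2$, for which $\dot h_{ij}\ge2(x-a)$. This suffices if $a\le x$. If $a>x$, then
\[ \dot h_{ij}+4h_{ij}\ge4a^2-2a+4x^2+2x-4\ge8x^2-4\ge0 . \]

Finally, fix a state and list the constraints retained at nearby states. Their gradients in $v$ are linearly independent. If no agent is at the origin, they form a forest on the agents, with nonzero coefficients. If an agent is at the origin, its constraint with the other corridor's leader involves only that leader's velocity, and the rest can be ordered so that each brings in a new velocity. A strictly convex QP with independent constraint gradients has a solution that is locally Lipschitz in the data \cite{hager}. \epf

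Agents at the far ends of the corridors that move at unit speed contribute nothing to (\ref{kkt}). They can be deleted without changing the other velocities, as long as the leaders and the exiting agent are kept.

We call the time between consecutive crossings, or before the first one, a {\em stage}. A stage is {\em won} by the corridor whose leader crosses at its end. When an agent is at the origin, all others are at distance at least 1. So every stage starts with $a,b\ge1$ and lasts at least one time unit. After its first $1/\sqrt2$ time units there is no exiting agent.

\begin{lemma}\label{lem:bounds}
Let $\lambda\ge4$ and $Q=F_A(1)+F_B(1)$.
\begin{enumerate}
\item[(a)] If $s_A>0$ then $a<\sqrt2$, and similarly for $B$.
\item[(b)] $s_A,s_B,p\le1+\sqrt Q$.
\item[(c)] In a stage with both leaders present, $as_A+bs_B\le a+b$. With time measured from any instant of the stage,
\begin{equation}\label{hdecay}
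\begin{gathered}
h(t)\le\tfrac12e^{2h(0)-1-4t},\\
\lambda h(t)\le1\ \text{ for }\ t\ge h(0)/2 .
\end{gathered}
\end{equation}
\end{enumerate}
\end{lemma}

\pf If $s_A>0$, then (\ref{con1}) or (\ref{con2}) is an equality with a positive left side. Both right sides are nonpositive when $a\ge\sqrt2$, which gives (a).

Note that $\nu_A>0$ implies $as_A+yp\le a-y$, and so $s_A\le1$. Thus $s_A>1$ forces $\nu_A=0$ and equality in (\ref{con1}). Then $s_B<1$ and $s_A-1\le b/a$, while $s_A\le F_A(s_A)\le aF_B(1)/b$. Multiplying gives $s_A(s_A-1)\le Q$. If $p>0$ and the exiting agent is in $B$, then $p\le a/y$ and $p\le G(p)\le yF_A(1)/a$, so $p^2\le Q$. This proves (b).

If $\mu>0$, then (\ref{con1}) is an equality and $\dot h=-\lambda h$. If all multipliers vanish, $\dot h=-2(a+b)\le-2$. If $\mu=0<\nu_A$, then $s_B=0$ and $\dot h\le-2(y+b)\le-2$, and $\mu=0<\nu_B$ is symmetric. In each case $as_A+bs_B\le a+b$ and $\dot h\le-\min\{\lambda h,2\}$. Integrating this inequality gives (\ref{hdecay}). \epf

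Upstream gaps never increase. So under Assumption \ref{as}, part (a) gives $a,b\le2+H$ at all times.

We can now allow $N=\infty$. On a bounded time interval, $\dot h_{ij}\ge-\lambda h_{ij}$ bounds every slack from below, uniformly in $N$. Hence $Q$, $s_A$, $s_B$, and the number of slowed agents are bounded as well. The solutions for all large $N$ therefore agree on that interval, and they define the solution for two unending streams.

\subsection{Equilibria and their stability}
\noindent
The conclusion of \cite{jsw} holds for every finite team.

\begin{proposition}\label{prop}
Let $\lambda\ge4$. With $k\ge1$ upstream agents in $A$, $m\ge1$ in $B$, and no exiting agent, the upstream dynamics has exactly one admissible equilibrium. Its eigenvalues are $-\lambda$, with multiplicity $k+m-1$, and
\[ \frac{(k^2+m^2)^{3/2}}{km(k+m)}\ge\sqrt2 . \]
For finite $N$, all agents cross from almost every admissible initial state.
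\end{proposition}

\pf By Lemma \ref{lem:qp}, the upstream agents are at rest exactly when their gaps equal 1, $h=0$, and $a/b=k/m$. Near this point the $k+m-1$ retained constraints are active with positive multipliers. The dynamics is therefore smooth, and each of these barriers decays at the rate $\lambda$. On the arc where they all vanish, put $a=\sin\phi$ and $b=\cos\phi$. Then (\ref{kkt}) reads $bks_A=ams_B$, which gives
\[ \dot\phi=\frac{m\sin\phi-k\cos\phi}{k\cos^2\phi+m\sin^2\phi}. \]
The derivative at $\tan\phi=k/m$ is the last eigenvalue.

Suppose a stage never ends. Then both leaders exist, $h\to0$, and $\int s_A\,dt=\int s_B\,dt=\infty$. The total upstream slack $S$ of $A$ satisfies $\dot S\le-\min\{s_A,2S\}$ with $s_A$ bounded. So $S\to0$, and likewise for $B$. Thus the limit points lie on the arc. Every point of the arc except the equilibrium leads to a crossing at unit speed. By continuous dependence, the solution must converge to the equilibrium, and it eventually lies on the local stable manifold. That manifold has measure zero. So do its preimages at integer times, because the flow has a locally Lipschitz inverse. \epf

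\section{Contests between long queues}\label{sec:queues}
\noindent
Assumption \ref{as} holds from now on, with $N$ finite or infinite. Let $N_A(t)$ be the number of agents of $A$ that have crossed by time $t$. Let $X_j$ be the initial distance of the $j$th agent of $A$ from the origin. We define the {\em queue length}
\[ n_A(t)=\#\{j>N_A(t):\ X_j-t\le j-N_A(t)\}. \]
It counts the upstream agents that, moving freely, would already have reached their place in a packed queue.

The numbers $Y_j=X_j-j$ increase from $Y_0=0$ in steps between $\eta$ and $H$. With $\Phi_A(w)=\#\{j\ge1:Y_j\le w\}$,
\begin{equation}\label{book}
n_A=\Phi_A(t-N_A)-N_A .
\end{equation}
Let $\chi=1$ if $N=\infty$ and $\chi=0$ otherwise. Over a time interval of length $u$ we have $\Delta N_A\le u+1$, so (\ref{book}) gives
\begin{equation}\label{incr}
\begin{gathered}
|\Delta n_A|\le C(u+1),\\
\Delta n_A\ge\chi u/H-C(\Delta N_A+1).
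\end{gathered}
\end{equation}
The same definitions and bounds apply to $B$. We put
\begin{gather*}
n=n_A+n_B,\qquad \underline n=\min\{n_A,n_B\},\\
n^*(t)=\max\{1,\max_{t'\le t}n(t')\},\qquad R=(n^*)^{2/3}.
\end{gather*}

\subsection{A queue acts as one heavy agent}

\begin{lemma}\label{lem:rigid}
At every time, the following hold for $A$ and likewise for $B$.
\begin{enumerate}
\item[(a)] $|F_A(s)-n_As|\le C(1+s)R$ for $s=s_A$ and for $s=1$.
\item[(b)] The slack $e$ directly behind the leader satisfies $n_Ae\le CR$.
\item[(c)] No upstream agent beyond the first $n_A+CR$ has ever been slowed, and $s_A,p\le CR$.
\end{enumerate}
\end{lemma}

\pf Fix $t$ and let $M=2+\sup_{[0,t]}\sqrt Q$, so that $s_A,p\le M$ on $[0,t]$. Suppose $A$ has a leader; otherwise $F_A=n_A=0$. For an upstream agent $j$, let $S_j$ be the total slack between $j$ and its leader. It satisfies $\dot S_j=-\min\{s_A,q_j\}$ and can only jump down at crossings. By (\ref{alpha}), while $S_j>M$ neither $j$ nor any agent behind it is slowed. Once $S_j\le M$, we have $\dot S_j\le-s_AS_j/M$.

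Let $k$ be the last upstream agent with $S_k(t)\le M$, and put $m=k-N_A$. Take an upstream $j\le k$, and let $t_j$ be the first time with $S_j\le M$. At $t_j$ the gaps behind $j$ still have their initial values, so the slack between $j$ and $k$ is at least $\eta(k-j)$. It decreases at a rate at most $s_A$ and is at most $M$ at time $t$. Hence $\int_{t_j}^ts_A\ge\eta(k-j)-M$, and
\[ S_j(t)\le Me^{1-\eta(k-j)/M}. \]
Summing over these $m$ agents and using $q_j\le\lambda S_j$,
\begin{equation}\label{defect}
\sum_{j\le k}\min\{1,q_j\}\le CM\ln M .
\end{equation}
For $0\le s\le M$ it follows that
\begin{equation}\label{Flin}
0\le ms-F_A(s)\le C(1+s)M\ln M .
\end{equation}

Next we compare $m$ with $n_A$. Agent $j$ is at distance $a+(j-N_A-1)+S_j\ge X_j-t$, with equality if it has never been slowed. That is,
\[ Y_j-(t-N_A)\le a-1+S_j . \]
For $j=k+1$, if this agent exists, equality holds and the right side is positive. So $n_A\le m$. For $j=k$ the right side is at most $CM$. So $m\le n_A+CM$.

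In particular $Q\le n+CM$ on all of $[0,t]$. Thus $(M-2)^2\le n^*+CM$, which gives $M\le C\sqrt{n^*}$ and $M\ln M\le CR$. Parts (a) and (c) now follow from (\ref{Flin}) and the choice of $k$. Finally, (\ref{defect}) gives $(m-1)\min\{1,e\}\le CR$, and (b) follows because $e\le H$. \epf

\subsection{The shorter queue rarely wins}
\noindent
When $n>0$, define the relative imbalance and the relative error
\[ \eps=(n_A-n_B)/n,\qquad \delta=R/n . \]
The next lemma is the main estimate. It also holds with the corridors exchanged and $\eps$ replaced by $-\eps$.

\begin{lemma}\label{lem:contest}
There are constants $\gamma_0,C_0>0$ with the following property. Let $0<\gamma\le\gamma_0$, and let $I$ be a time interval on which $\delta\le\gamma$ and $\eps\ge-\gamma$.
\begin{enumerate}
\item[(a)] At most $2|I|/\ln(1/\gamma)+C/\gamma$ agents of $B$ cross during $I$.
\item[(b)] If $\eps\ge C_0\gamma$ on $I$, at most $C/\gamma$ of them do.
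\end{enumerate}
\end{lemma}

\pf We take $\gamma_0$ as small as needed. The hypotheses give $n\ge\gamma^{-3}$ and $n_A\ge n/3$, and we may assume that $B$ has a leader. Let $z=b-a$, and put
\begin{gather*}
\beta=as_A+bs_B,\\
U=as_B-bs_A,\qquad V=as_B+bs_A .
\end{gather*}
Solving for $s_A,s_B$ and using $\dot z=s_B-s_A$, we get
\begin{equation}\label{zdot}
s_B=\frac{b\beta+aU}{1+h},\qquad \dot z=\frac{\beta z+(a+b)U}{1+h}.
\end{equation}
By (\ref{kkt}), $aF_B(s_B)-bF_A(s_A)\ge-ab\nu_A$. Also,
\[ an_Bs_B-bn_As_A=\tfrac n2(U-\eps V). \]
So Lemma \ref{lem:rigid}(a) yields
\begin{equation}\label{force}
U\ge\eps V-C\gamma(1+V)-C\nu_A/n .
\end{equation}
If $U<0$ and $a\ge1/8$, then $V\le2bs_A\le2b\beta/a\le C$. Therefore
\begin{equation}\label{force2}
U\ge-C\gamma-C\nu_A/n\quad\text{whenever }a\ge1/8 .
\end{equation}
Moreover, by (\ref{con1}),
\begin{equation}\label{beta}
\beta\ge1/2\ \text{ and }\ 1+h\le5/4\quad\text{whenever }\lambda h\le1 .
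\end{equation}

We now consider the stages contained in $I$ and measure time from the start of the current one. Its duration is $T$, and its {\em lag} is $\ell=a(0)-1$. Note that $z_-(0)\le\ell$. Along the way we discard initial parts of $I$ that contain at most $C/\gamma$ wins of $B$ in total.

\step{Step 1: every stage starts with $a^2\le1.2$.} After a win of $A$, the lag is at most $C\gamma$ by Lemma \ref{lem:rigid}(b). While $a\ge\sqrt2$, it decreases at unit speed. So, after discarding $C$ stages, we have $a\le\sqrt2$ throughout. In a stage won by $B$, there is an instant with $b=1$. At that instant $h\le2$, and at least one time unit remains. By (\ref{hdecay}), the stage ends with $a^2-1=h\le\frac12e^{-1}<0.2$. We discard one more stage.

\step{Step 2: a stage won by $B$ has $T\ge1+1/200$.} We have $T=b(0)+\int_0^Ts_B\,dt$, so we may assume $b(0)\le1.1$. Then $h(0)<3/2$. For $t\in[3/4,7/8]$ we have $\lambda h\le1$, $\nu_A=0$, and $a,b\ge1/8$. By (\ref{zdot}), (\ref{force2}), and (\ref{beta}),
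\[ s_B\ge\tfrac45\big(\tfrac1{16}-C\gamma\big)\ge\tfrac1{25} \]
on this interval, which proves the claim.

\step{Step 3: the exiting agent hardly delays $A$.} Discard the next $J=\lceil400/\gamma\rceil$ wins of $B$. We claim that in every later stage
\begin{equation}\label{exit}
\int\nu_A/n\,dt\le C\gamma .
\end{equation}
Let $\nu_A>0$, so that the exiting agent is in $B$ and $p\le\sqrt2/y$. Agents that have crossed move at speed at least 1. By Step 2, the slack between the exiting agent and the $i$th agent ahead of it is then at least $\min\{i,J\}/200-1$.

If $y\ge\gamma$, it follows that at most $C/y$ terms of $G(p)$ are nonzero. So $\nu_A=G(p)/y\le C/y^3$, and $\nu_A/n\le C\gamma^3/y^3$. For every $y$ we also have $\nu_A\le F_A(1)/a\le Cn$, because $s_A\le1$ and $a\ge1/\sqrt2$. Since $\dot y\ge1$, the integral is at most
\[ C\gamma+C\gamma^3\int_\gamma^\infty y^{-3}\,dy\le C\gamma . \]

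\step{Step 4: the lag contracts.} When $z\le0$ we have $a\ge1/\sqrt2$. Also $\beta\le a+b\le\sqrt2(1+h)$. Hence (\ref{zdot}) and (\ref{force2}) give $\dot z\ge\sqrt2z-C\gamma-C\nu_A/n$ for $z\le0$. With (\ref{exit}),
\begin{equation}\label{gron}
z_-(t)\le e^{\sqrt2t}\big(z_-(0)+C\gamma\big).
\end{equation}
A win of $B$ requires $z\le-1$ at the end of the stage, and so
\begin{equation}\label{dur}
e^{-\sqrt2T}\le z_-(0)+C\gamma .
\end{equation}
By (\ref{hdecay}), the next lag then satisfies
\[ \ell'\le h(T)/2\le\tfrac14e^{2h(0)-1}\big(z_-(0)+C\gamma\big)^2 . \]
If $b(0)>a(0)$, then $z_-(0)=0$ and $\ell'\le C\gamma^2$. Otherwise $h(0)\le1.4$ and $\ell'\le2(\ell+C\gamma)^2$, where $\ell\le0.1$. In both cases, and also after a win of $A$, we obtain $\ell'\le\ell/2+C\gamma$.

After discarding $\lceil\log_2(1/\gamma)\rceil$ more stages, every lag is at most $C\gamma$. By (\ref{dur}), every remaining stage won by $B$ lasts at least $\frac12\ln(1/\gamma)$. This proves (a).

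\step{Step 5: a longer queue does not lose.} By (\ref{hdecay}), there is a constant $t_1\ge1$ such that $\lambda h\le1$ and $\nu_A=0$ for $t\ge t_1$. By (\ref{gron}), $z\ge-C_1\gamma$ up to time $t_1$ in each remaining stage, with $C_1$ independent of $C_0$.

Suppose $z=-C_1\gamma$ at a time $t\ge t_1$. Then $a/2\le b\le a$, so $V\ge\beta/2\ge1/4$. If $\eps\ge C_0\gamma$, then (\ref{force}) gives $U\ge(C_0-C)\gamma/4-C\gamma$. For large $C_0$, (\ref{zdot}) now gives
\[ \dot z\ge-\sqrt2C_1\gamma+\tfrac45U>0 . \]
Thus $z\ge-C_1\gamma>-1$ throughout the stage, and $B$ cannot win it. This proves (b). \epf

\begin{lemma}\label{lem:drift}
After reducing $\gamma_0$ if necessary, let $0<\gamma\le\gamma_0$ and $u=\gamma^{-3/2}$. If $\delta\le\gamma$ on $[t,t+u]$, then
\[ \underline n(t+u)\ge\underline n(t)+\Big(\frac\chi H-\frac C{\ln(1/\gamma)}\Big)u . \]
\end{lemma}

\pf By symmetry it suffices to bound $n_B(t+u)$. By (\ref{incr}), each queue changes by at most $C_2u$ on the interval, and we may take $C_2\ge1/H$. If $n_B(t)\ge n_A(t)+2C_2u$, then $n_B(t+u)\ge\underline n(t)+C_2u$.

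Otherwise $n_A-n_B\ge-4C_2u\ge-\gamma n$ on the interval, because $\gamma n\ge\gamma^{-2}$. Lemma \ref{lem:contest}(a) gives $\Delta N_B\le3u/\ln(1/\gamma)$, and (\ref{incr}) completes the proof. \epf

\section{Loss of throughput and liveness}\label{sec:main}

\subsection{A threshold for the queue length}

\begin{theorem}\label{thm:threshold}
Let Assumption \ref{as} hold with $N=\infty$. There is $K=K(\lambda,\eta,H)$ such that every initial condition is of one of two kinds.
\begin{itemize}
\item {\em Free:} $n(t)\le K$ for all $t$, and every agent crosses at most $D=K(1+H)$ later than it would alone.
\item {\em Jammed:} $\liminf_{t\to\infty}\underline n(t)/t\ge1/(2H)$.
\end{itemize}
\end{theorem}

\pf Suppose $n\le K$ at all times. Agent $N_A+n_A+1$ is not counted in the queue, so its initial distance exceeds $t$. Hence every upstream agent $j$ has $X_j>t-D$, which is the delay bound.

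Otherwise, let $t_0$ be the first time with $n>K$. Put $n_0=n(t_0)$ and $\theta=t-t_0$. Fix $\gamma$ so that the rate in Lemma \ref{lem:drift} is at least $1/(2H)$, and divide $[t_0,\infty)$ into windows of length $u=\gamma^{-3/2}$. By (\ref{incr}),
\[ n\ge n_0-C(\theta+1),\qquad n^*\le n_0+C(\theta+1). \]
Assume that $\delta\le\gamma$ on the first $i\ge0$ windows. Lemma \ref{lem:drift} gives $\underline n(t_0+iu)\ge iu/(2H)$, so $n\ge\theta/(2H)-Cu$ on the next window. A convex combination of the two lower bounds gives $n\ge c(n_0+\theta)-Cu$ there. If $K$ is large enough, then $\delta\le C(n_0+\theta)^{-1/3}\le\gamma$ on that window too. By induction the bound on $\underline n$ holds for every $i$. \epf

In a jammed solution, for all large $t$,
\begin{equation}\label{jam}
ct\le n(t)\le Ct,\qquad \delta(t)\le Ct^{-1/3}.
\end{equation}

\subsection{Random traffic}

\begin{theorem}\label{thm:random}
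Let Assumption \ref{as} hold with $N=\infty$. Let the initial gaps be independent, and identically distributed within each corridor. Assume that the support of at least one of the two distributions contains an interval of positive length. Let the flows $f_A,f_B$ be the reciprocals of the mean gaps. Then the following hold with probability one.
\begin{enumerate}
\item[(a)] The initial condition is jammed.
\item[(b)] If $f_A=f_B$, then $N_A(t)+N_B(t)=\Oh(t/\ln t)$.
\item[(c)] If $f_A>f_B$, then only finitely many agents of $B$ ever cross, and
\[ \limsup_{t\to\infty}\frac{N_A(t)}t\le\frac{f_A-f_B}{1-f_B}. \]
\end{enumerate}
\end{theorem}

\pf We first show that free solutions are local. By Lemma \ref{lem:rigid}(c), in a free solution $p$ and the number of slowed agents are bounded by a constant. The $i$th agent ahead of the exiting agent crossed at least $(1+\eta)i-D$ before it, so the slack between them is at least $\eta i-D-1$. That agent is sped up only if this slack is below $p$, which bounds both $i$ and its position. Hence there is a constant $L\ge2+H$ such that, in every free solution, all agents farther than $L$ from the origin move at unit speed.

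\step{Part (a).} By symmetry, assume that the support for $A$ contains $[g,g']$ with $g<g'$. Choose integers $J',J$ with
\[ J'(g'-g)/2>2D+1+H,\qquad J\ge J'+L+D+2 . \]
Fix all gaps of $B$ and the first $j$ gaps of $A$, and let $i=j+J'$. For a free continuation of these data, let $\pi$ be the number of agents of $B$ that cross before agent $i$ of $A$. We claim that there is $\varrho\in(0,1/J]$, independent of $j$ and of the fixed gaps, such that two free continuations have the same $\pi$ whenever their next $J$ gaps differ by at most $\varrho$ each.

Call the two solutions $x$ and $\tilde x$, and put
\[ t_0=(X_j-L)_+,\qquad t_1=\max\{X_i,\tilde X_i\}+D+\tfrac12 . \]
Until $t_1$, the agents of $A$ after $j+J$ are farther than $L$ from the origin, and we delete them. Until $t_0$, the same is true of all agents after $j$. So by uniqueness, $\|x-\tilde x\|_\infty\le J\varrho$ on $[0,t_0]$.

While $\|x-\tilde x\|_\infty\le1$, consider the agents within distance $L+1$ of the origin in $x$. In both solutions, their velocities solve the QP for these agents alone, and all other velocities equal 1. Their number and positions are bounded, so Lemma \ref{lem:qp} provides a uniform Lipschitz constant. Since $t_1-t_0$ is bounded independently of $j$, Gronwall's inequality gives $\|x-\tilde x\|_\infty\le1/4$ on $[0,t_1]$ if $\varrho$ is small.

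Consider the instant half a time unit after agent $i$ crosses in $x$. Its position is then at least $1/2$, and each agent of $B$ that crosses after it has position at most $-1/2$. These agents therefore cross after agent $i$ in $\tilde x$ as well. Exchanging $x$ and $\tilde x$ proves the claim.

Now divide $[g,g']$ into $l\ge4$ equal intervals $I_1,\dots,I_l$ of length at most $\varrho/2$. Suppose that each cube $I_k^J$ contains the next $J$ gaps of some free continuation. By the claim, all these continuations have the same $\pi$. But the values of $X_i$ for the first and the last differ by more than $2D+1+H$. So some agent of $B$ has an initial distance between the two values and more than $D$ from each. It crosses after agent $i$ in the first continuation and before it in the last, a contradiction.

Thus at least one cube admits no free continuation. Each cube has probability at least some $p_0>0$. The conditional probability of being free, given $B$ and the first $j$ gaps of $A$, is therefore at most $1-p_0$ for every $j$. By L\'evy's zero-one law, it converges almost surely to the indicator of being free. This proves (a).

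\smallskip
For the other parts, put $\kappa_A=f_A/(1-f_A)$, the reciprocal of the mean initial slack. Hoeffding's inequality and the Borel--Cantelli lemma give $\Phi_A(w)=\kappa_Aw+\Oh(w^{2/3})$ almost surely. So by (\ref{book}),
\begin{equation}\label{lln}
n_A=\kappa_At-(1+\kappa_A)N_A+\Oh(t^{2/3}),
\end{equation}
and likewise for $B$.

\step{Part (b).} Here
\[ n_A-n_B=(1+\kappa_A)(N_B-N_A)+\Oh(t^{2/3}). \]
Take a large constant $\Lambda$ and then a large $t$. Let $t'$ be the supremum of the times up to $t$ at which $N_B-N_A\le\Lambda t^{2/3}$. Then $t'\ge\Lambda t^{2/3}-1$, so (\ref{jam}) holds on $(t',t]$.

Cover $(t',t]$ by its intersections with the intervals $[w/2,w]$, for $w=t,t/2,\dots$. On each piece, $\delta\le\gamma:=Cw^{-1/3}$, and $\eps\ge C_0\gamma$ if $\Lambda$ is large enough. By Lemma \ref{lem:contest}(b), at most $Cw^{1/3}$ agents of $B$ cross in that piece. Summing, we find $N_B(t)-N_A(t)\le\Lambda t^{2/3}+Ct^{1/3}$.

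By symmetry, $|\eps(t)|=\Oh(t^{-1/3})$. So Lemma \ref{lem:contest}(a) applies to both corridors on $[t/2,t]$, with $\gamma$ a constant multiple of $t^{-1/3}$. It allows $\Oh(t/\ln t)$ crossings there. Summing over dyadic intervals proves (b).

\step{Part (c).} Let $\kappa=\kappa_A-\kappa_B>0$ and $W=n_A-n_B$. Fix $\gamma\le\gamma_0$ with $2(1+\kappa_A)/\ln(1/\gamma)\le\kappa/2$. By (\ref{jam}), there are $t_2$ and $\sigma\in(0,\kappa/2]$ such that $\delta\le\gamma$ and $\sigma t\le\gamma n$ for $t\ge t_2$.

Given $t>t_2$, let $t'$ be the supremum of $t_2$ and the times $w\in[t_2,t]$ with $W(w)\ge\sigma w$. Then $W(t')\ge\sigma t'-\Oh(1)$, and $\eps\le\gamma$ on $(t',t]$. We apply Lemma \ref{lem:contest}(a) with the corridors exchanged. Together with (\ref{lln}), it gives
\[ W(t)\ge W(t')+\tfrac\kappa2(t-t')-\Oh(t^{2/3})\ge\sigma t-\Oh(t^{2/3}). \]
So $\eps$ is eventually bounded below by a positive constant, while $\delta\to0$. Lemma \ref{lem:contest}(b), with a smaller fixed $\gamma$ and an unbounded interval, shows that $N_B$ is bounded.

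Finally, $W\ge0$ for large $t$, so (\ref{lln}) gives $\limsup N_A/t\le\kappa/(1+\kappa_A)$. This is the stated bound. \epf

\subsection{Finite teams}

\begin{theorem}\label{thm:finite}
Take a jammed initial condition satisfying Assumption \ref{as}, and keep the first $N$ agents of each corridor. Let $T_N$ be the time at which the last one crosses. Then $T_N\ge cN\ln N$ for all sufficiently large $N$. In particular, this holds with probability one under the hypotheses of Theorem \ref{thm:random}.
\end{theorem}

\pf In the infinite system, at most $C(t+1)$ agents have been slowed by time $t$, by (\ref{incr}) and Lemma \ref{lem:rigid}(c). So for a small constant $c_0$, the finite team follows the infinite solution until time $c_0N$, with the same queue lengths. For large $N$, it has $\underline n\ge c_1N$ at that time, where $c_1=c_0/(3H)$.

Since $n^*\le2N$, we have $\delta\le\gamma:=CN^{-1/3}$ as long as $\underline n\ge c_1N/4$. The windows of Lemma \ref{lem:drift} then have length $u\le C\sqrt N$. By (\ref{incr}), the lemma applies to every window that starts with $\underline n\ge c_1N/2$. In each such window, $\underline n$ loses at most $Cu/\ln N$. Losing $c_1N/2$ therefore takes time at least $cN\ln N$. \epf

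If the gap distributions have densities, Proposition \ref{prop} shows that $T_N$ is almost surely finite. The delay is then not due to any gridlock being reached. For comparison, holding $B$ still until $A$ has passed clears the team in time $CN$.

\subsection{Summary of the analysis}
\noindent
Table \ref{tab} collects the results. Two remarks put them in context.

\begin{table}[h]
\caption{Outcomes under the hypotheses of Theorem \ref{thm:random}, with gap densities. Each holds with probability one.}
\label{tab}
\centering
\begin{tabular}{|l|l|}
\hline
Traffic & Outcome\\ \hline
One agent per corridor \cite{jsw} & clears\\ \hline
$N$ per corridor, $N$ large & clears, in time $\ge cN\ln N$\\ \hline
Streams, equal flows & $\Oh(t/\ln t)$ crossings by time $t$\\ \hline
Streams, unequal flows & lighter corridor blocked forever\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The jam is caused by the policy and not by the demand. Suppose all gaps are at least 4. Order the agents by initial distance, and give each the earliest crossing time that is at least $\sqrt2$ after the previous one. Any three consecutive agents include two from one corridor, so by induction no delay exceeds $\sqrt2$. If each agent waits out its delay at the start and then moves at unit speed, all barriers stay nonnegative.
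\end{remark}

\begin{remark}
A fixed priority weight for one corridor does not prevent the jam. If the cost in (\ref{qp}) has weights $\omega_A,\omega_B>0$, the left sides of (\ref{kkt}) are multiplied by these weights. The proofs of Theorem \ref{thm:threshold} and Theorem \ref{thm:random}(a) then apply with $\omega_An_A$ and $\omega_Bn_B$ in the definitions of $n$, $\underline n$, and $\eps$. Only the constants and the growth rate change.
\end{remark}

\section{Conclusions}
\noindent
We examined the intersection of \cite{jsw} with many identical agents and $\lambda\ge4v_0/r$. Its gridlocks are unstable at a rate that does not deteriorate with the number of agents. Yet under the random gaps of Theorem \ref{thm:random} it jams with probability one, at arbitrarily low flows. Exponential instability gives a quick escape from a typical initial state. In sustained traffic, each contest starts from a state prepared by the previous ones, and that state need not be typical.

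The analysis does not cover noise, differing desired speeds, double integrators, or PCCA with inexact estimates. We have not proved matching upper bounds on the clearing time. Nor have we estimated the time to the onset of the jam, which may be very long in light traffic. It remains open how much random perturbation, or how much memory of the arrival order, a CBF policy needs in order to carry a given flow.

\end{document}
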